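# On the Complexity of Approximating Optimal Left-Deep Processing Trees with Cross Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluet and Moerkotte proved that finding an optimal left-deep processing tree with cross products is NP-complete for star queries, and hence for tree queries. Their reduction needs exponentially large relations and does not exclude good approximations. We work in their model: sizes are positive integers, selectivities are rational, and the cost $C_{out}$ is the sum of the intermediate result sizes. We replace each satellite of the star by a path, or *arm*, of at most $\ell$ relations.

For $\ell=2$, we show that the problem is strongly NP-complete and has no fully polynomial approximation scheme unless P = NP. For $\ell=4$, it is NP-hard to approximate within $2^{L^{1-\varepsilon}}$ for every fixed $\varepsilon>0$, where $L$ is the input length.

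Both arm lengths are the least possible unless P = NP. For $\ell\le3$, we give a quasi-polynomial approximation scheme and, for every fixed $\gamma>0$, a polynomial-time $n^\gamma$-approximation on $n$ relations. For ordinary stars, we give a fully polynomial approximation scheme and an exact pseudo-polynomial algorithm.

## 1 Introduction

A query optimizer that has to order many joins needs to know for which query graphs it can hope to find a good plan quickly. For left-deep plans without cross products, Ibaraki and Kameda [4] proved NP-completeness in general and gave a polynomial algorithm for trees, which Krishnamurthy, Boral and Zaniolo [5] accelerated. Ono and Lohman [8] observed that cross products can make plans cheaper. Cluet and Moerkotte [2] then showed that admitting them makes the problem NP-complete already for stars, under the cost function $C_{out}$. They call this problem LD-X-Star.

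Later work has mostly dealt with other graphs or other plan shapes. Chatterji, Evani, Ganguly and Yemmanuru [1] proved, in related cost models, that approximating the optimal cost OPT within $2^{\Theta(\log^{1-\delta}\mathrm{OPT})}$ is NP-hard. Their sparsest query graphs have $n+n^{\Omega(1)}$ edges and so are not trees. Scheufele and Moerkotte [10] studied chain queries and proved that optimal bushy plans with cross products are NP-hard to find. Ottavy et al. [9] recently gave a fully polynomial approximation scheme (FPTAS) for bushy plans that consist of cross products only. The approximation scheme of Stoian and Kipf [12] handles all query graphs, in exponential time.

The theorem of [2] leaves open whether tree queries are still hard when the numbers are small, or when a nearly optimal plan is enough. We show that they are hard in both senses, on trees that are very close to stars. We also determine the arm length at which each kind of hardness begins. Below, $L$ is the input length, and the lower bounds on approximation assume P ≠ NP.

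| Arm length | Lower bound | Upper bound |
|---|---|---|
| $\ell=1$ | NP-complete [2] | FPTAS and pseudo-polynomial algorithm (Theorems 12, 13) |
| $\ell=2,3$ | strongly NP-complete, no FPTAS (Theorem 4) | quasi-polynomial scheme; ratio $n^\gamma$ in polynomial time (Theorem 10) |
| $\ell\ge4$ | no ratio $2^{L^{1-\varepsilon}}$ in polynomial time (Theorem 7) | every plan has ratio $2^{O(L)}$ |

The last lower bound also holds for complete binary trees.

Its closest predecessor is the theorem of Monien and Sudborough [6] that min-cut linear arrangement is NP-complete on trees with polynomial edge weights. Together with the encoding in the proof of Theorem 7, their theorem would already give inapproximability on unrestricted trees. Our use of heavy edges to test a left/right assignment follows their approach. What is new there is the restriction to arms of length four, and the algorithm showing that three is not enough.

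Section 2 fixes the notation and prepares the reductions. Sections 3 and 4 contain the hardness results, and Sections 5 and 6 the algorithms. Section 7 lists open problems.

## 2 Preliminaries and First Results

### 2.1 The Join-Ordering Problem

An instance is a query graph on a set $V$ of $n$ relations. Each relation $v$ has a positive integer size $n_v$, and each edge $uv$ has a rational selectivity $0<f_{uv}<1$. The binary encoding has length $L$. The size of the join of $S\subseteq V$ is

$$F(S)=\prod_{v\in S}n_v\prod_{\text{edges }uv\subseteq S}f_{uv}.$$

Since selectivities are at most one,

$$F(S\cup S')\,F(S\cap S')\le F(S)\,F(S').\tag{1}$$

A *plan* is any ordering $s_1\dots s_n$ of $V$. Its *prefixes* are the sets $S_t=\{s_1,\dots,s_t\}$, and its cost is

$$C_{out}=\sum_{t=2}^nF(S_t).$$

We write OPT for the least cost. The cost of a plan can be computed in polynomial time, so the decision problem is in NP. Every cost lies between $2^{-O(L)}$ and $2^{O(L)}$.

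**Definition 1.** An *$\ell$-star* consists of a center $c$ and disjoint paths, called *arms*. Each arm has at most $\ell$ relations and is attached to $c$ by one of its ends. LD-X-Star($\ell$) is the problem of minimizing $C_{out}$ on $\ell$-stars.

Thus LD-X-Star(1) is the problem of [2]. The relations before $c$ form the *left side* of a plan, and those after $c$ form its *right side*. Exchanging $s_1$ and $s_2$ does not change the cost, so we may assume $s_1\ne c$.

### 2.2 Ranks and the ASI Property

We recall the adjacent sequence interchange (ASI) argument of [7, 4, 2]. The *factor* of $s_t$ is $F(S_t)/F(S_{t-1})$. It depends only on which neighbors precede $s_t$, and it cannot grow when more of them do. For a segment $a$ of a plan with factors $\varphi_1,\dots,\varphi_k$, put

$$T(a)=\varphi_1\cdots\varphi_k,\qquad C(a)=\sum_{i=1}^k\varphi_1\cdots\varphi_i,\qquad \operatorname{rank}(a)=\frac{T(a)-1}{C(a)}.$$

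Then $C(ab)=C(a)+T(a)C(b)$. If the factors are held fixed,

$$C(ab)-C(ba)=C(a)C(b)\,(\operatorname{rank}(a)-\operatorname{rank}(b)).\tag{2}$$

Hence segments with fixed factors are best arranged by nondecreasing rank.

For a finite family of pairs $(g_b,h_b)$ with $g_b\ge1$ and $h_b>0$, let $\Phi$ be the minimum, over all orderings of the family, of

$$\sum_b h_b\prod_{b'\text{ before }b}g_{b'}.$$

**Lemma 2.** *Suppose that all $g_b>1$. Put $r_b=h_b/(g_b-1)$ and $P(\rho)=\prod_{r_b>\rho}g_b$. Then*

$$\Phi=\int_0^\infty(P(\rho)-1)\,d\rho.$$

*Proof.* By (2), an ordering by nonincreasing $r_b$ is optimal. Number the pairs in this order and let $\Pi_b=g_1\cdots g_b$. Then $\Phi=\sum_b r_b(\Pi_b-\Pi_{b-1})$. This is the integral of $\sum_{r_b>\rho}(\Pi_b-\Pi_{b-1})=P(\rho)-1$. ∎

### 2.3 Balanced Colorings

Both reductions start from the following problem. We are given a bipartite graph with $m$ *rows*, $m$ *columns* and positive integer edge weights $w_e$. A red/blue coloring of the edges is *balanced* if at every vertex the red weight equals the blue weight. Let $W=\sum_ew_e$.

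**Lemma 3.** *Deciding whether a balanced coloring exists is NP-hard for unary weights. This holds even if the total weight at each vertex is positive and even, and no edge carries more than half of it.*

*Proof.* Set Splitting asks for a two-coloring of elements under which none of the given sets is monochromatic. It is NP-complete for sets of size two and three [3, problem SP4]. Discard unused elements and add a new private element to each set of size three. The question now is whether all sets can be split into equal halves.

Take two copies of the element–set incidence graph, with unit weights. Connect the two copies of each element by an edge whose weight is its number of occurrences. The rows are the elements of the first copy and the sets of the second.

An element vertex is balanced exactly if all its incidence edges have the color opposite to its connecting edge. So a balanced coloring yields an equal splitting. Conversely, given an equal splitting, use it in the first copy and use the opposite colors in the second? This would conflict on the connecting edges, so use the *same* splitting in both copies and give each connecting edge the opposite color. All vertices are then balanced. ∎

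We have $m\le W$. By taking disjoint copies, we may assume that $W$ exceeds any given constant.

## 3 Arms of Length Two

An arm of two relations can be joined before or after the center. We choose its numbers so that its rank encodes a row in the first case and a column in the second.

**Theorem 4.** *LD-X-Star(2) is NP-complete even if all sizes, all numerators and denominators of selectivities, and the cost bound are written in unary. It has no FPTAS unless P = NP.*

*Proof.* Take an instance from Lemma 3, with total weight $W_i$ at row $i$ and $W'_j$ at column $j$. We first construct a query with real parameters and round them at the end. All constants in $O(\cdot)$ are absolute, and $W$ is large.

*The numbers.* Put $H=W^8$, $\lambda_k=1$ for $k<m$, and $\lambda_m=W^3$. Define

$$\theta_i=\frac{W^2}{\sum_{k\ge i}\lambda_k},\qquad y_k=\frac12\sum_{i\le k}\theta_iW_i,\qquad r_i=\sum_{k\ge i}\lambda_k\exp(-y_k).$$

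Define $y'_k$ and $r'_j$ in the same way from the $W'_j$. For an edge $e$ between row $i$ and column $j$, put

$$\begin{aligned}g_e&=\exp(\theta_iw_e),& a_e&=Hr_i(g_e-1)-g_e,\\ g'_e&=\exp(\theta_jw_e),& a'_e&=Hr'_j(g'_e-1)-g'_e.\end{aligned}$$

Up to factors $1+O(W^{-2})$, every $\theta_i$ equals $1/W$, both $y_m$ and $y'_m$ equal $1/2$, and every $r_i$ and $r'_j$ equals $W^3\exp(-1/2)$. Up to such a factor, therefore, both $a_e$ and $a'_e$ equal

$$HW^3\exp(-1/2)\,(\exp(w_e/W)-1).$$

Moreover $1/(2W)\le\theta_i\le1/W$, so $g_e,g'_e\ge1+1/(2W)$. It follows that

$$H\le a_e,a'_e=O(HW^3),\qquad a_e\le a'_eg_e,\qquad a'_e\le a_eg'_e.\tag{3}$$

*The query.* For each $e$, create an arm $c-u_e-v_e$ with

$$n_{u_e}=a'_eg_e,\qquad n_{v_e}=a_e,\qquad f_{u_ev_e}=\frac1{a_ea'_e},\qquad f_{cu_e}=\frac1{g_eg'_e}.$$

Add a *guard* arm $c-u_0-v_0$ with $n_{u_0}=n_{v_0}=H^2$, $f_{u_0v_0}=H^{-4}$ and $f_{cu_0}=1/H$. Set $n_c=H\prod_eg'_e$.

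If we distribute $n_c$ over the arms, $F(S)$ becomes a product with one entry of the following table for each arm. The column is given by the part of the arm that lies in $S$.

| | none | $u$ only | $v$ only | both |
|---|---|---|---|---|
| arm $e$, $c\notin S$ | $1$ | $a'_eg_e$ | $a_e$ | $g_e$ |
| arm $e$, $c\in S$ | $g'_e$ | $a'_e$ | $a_eg'_e$ | $1$ |
| guard, $c\notin S$ | $1$ | $H^2$ | $H^2$ | $1$ |
| guard, $c\in S$ | $H$ | $H^2$ | $H^3$ | $1$ |

All entries are at least one.

*Regular plans.* Call a plan *regular* if it starts with the guard and the two relations of each arm are consecutive. Color $e$ red if its arm is on the left, and blue otherwise. By (3), a red arm is best joined as $v_eu_e$ and a blue arm as $u_ev_e$.

Read the left side forwards and the right side backwards. The table shows that the best regular plan with a given coloring costs $2+\Phi+\Phi'$. Here $\Phi$ belongs to the red pairs $(g_e,a_e+g_e)$ and $\Phi'$ to the blue pairs $(g'_e,a'_e+g'_e)$. The term $2$ accounts for $S_2$ and $S_n$.

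Let $D_i$ be the red weight at row $i$ minus $W_i/2$, and let $D'_j$ be the blue weight at column $j$ minus $W'_j/2$. Put

$$z_k=\sum_{i\le k}\theta_iD_i,\qquad z'_k=\sum_{j\le k}\theta_jD'_j.$$

These numbers lie in $[-1/2,1/2]$. A red pair in row $i$ has $(a_e+g_e)/(g_e-1)=Hr_i$. With $r_{m+1}=0$, Lemma 2 gives

$$\Phi=H\sum_k(r_k-r_{k+1})(\exp(y_k+z_k)-1)=H\Big(\sum_k\lambda_k\exp(z_k)-r_1\Big),$$

and likewise for $\Phi'$. By the choice of the $\theta_i$, and since every edge is red or blue,

$$\sum_k\lambda_k(z_k+z'_k)=W^2\Big(\sum_iD_i+\sum_jD'_j\Big)=0.$$

Put $\psi(z)=\exp(z)-1-z$ and $K=2+H(2\sum_k\lambda_k-r_1-r'_1)$. The cost of the coloring is then

$$K+H\sum_k\lambda_k(\psi(z_k)+\psi(z'_k))=O(HW^3).\tag{4}$$

A balanced coloring costs exactly $K$. Any other coloring has a first unbalanced row or a first unbalanced column. There, $|z_k|$ or $|z'_k|$ is at least $1/(2W)$. Since $\psi(z)\ge z^2/3$ on $[-1/2,1/2]$, such a coloring costs at least $K+W^6/12$.

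*Optimal plans are regular.* Say that a prefix *splits* an arm if it contains exactly one of its relations. A prefix that splits the guard, or splits two arms, has size at least $H^2$. This exceeds (4). So in an optimal plan only $S_1$ splits the guard, which means that the guard comes first.

For the same reason, only $c$ can stand between the two relations of another arm. Suppose that it does, and exchange $c$ with the second relation. This replaces one prefix of size at least $H$ by one of size at most $\prod_eg_e\le\exp(1)$, contrary to optimality.

*Rounding.* All sizes lie in $[H,H^2]$, and all selectivities lie in $[H^{-4},1-1/(2W)]$. Replace the sizes by integers and the selectivities by multiples of $H^{-5}$, each with relative error at most $1/H$. This requires evaluating exponentials to $O(\log W)$ bits.

There are $O(W)$ parameters, so the cost of every plan changes by a factor $1+O(W/H)$. The optimum therefore changes by $O(W^4)$. It is at most $K+O(W^4)$ if a balanced coloring exists, and at least $K+W^6/12-O(W^4)$ otherwise.

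An integer within distance one of $K+W^6/24$ separates the two cases, and all numbers are polynomial in $W$. Since $K=O(W^{11})$, a $(1+W^{-6})$-approximation separates them as well. ∎

## 4 Arms of Length Four

An arm of four relations can take part in two tests on the same side. This lets us detect an unbalanced coloring in a single intermediate result, so that the gap can be amplified. The construction also allows a connected graph in place of the center.

**Definition 5.** A *$k$-host* is a graph with a nonempty connected vertex set, the *core*, and $k$ disjoint four-vertex paths outside the core, each with an end adjacent to the core.

Given edge weights $\mu$, let $\mu(S)$ denote the total weight of the edges *cut* by $S$, that is, those with exactly one end in $S$.

**Lemma 6.** *Given an instance of Lemma 3 with $k$ edges and a $k$-host, one can compute in polynomial time polynomially bounded integer weights $\mu\ge0$ and an integer $K$ with the following property. A balanced coloring exists if and only if some ordering of the host has $\mu(S_t)\le K$ for all $t\ge2$.*

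*Proof.* Number all vertices of the bipartite graph $1,\dots,2m$. Let $W_i$ be the total weight at vertex $i$, and put $B_i=(W_1+\dots+W_i)/2\le W$.

Give every edge inside the core weight $W+1$. Let $K$ be the total weight of these edges plus $2W$. To each edge $e=\{i,j\}$ with $i<j$, assign one of the paths $c_e-u_e-v_e-u'_e-v'_e$, where $c_e$ is in the core. Starting at the core, give its four edges the weights

$$2w_e,\qquad K-B_j+2w_e,\qquad w_e,\qquad K-B_i+w_e.$$

Call $u_ev_e$ the *inner peak* of $e$, of class $j$. Call $u'_ev'_e$ its *outer peak*, of class $i$. All remaining edges of the host get weight zero.

Suppose that a balanced coloring exists. List the red peaks by nondecreasing class, each with its end farther from the core first. Every completed peak of $e$ adds $w_e$ to the cut. On completion of a peak of class $i$, the cut is therefore at most $B_i$. One step earlier it is larger by $K-B_i$, and so at most $K$.

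Next list the core, during which the cut is at most $K$ by the definition of $K$. Then list the blue peaks in the mirrored way, to which the same argument applies by taking complements. Any remaining vertices come last.

Conversely, suppose that $\mu(S_t)\le K$ for all $t\ge2$. For every peak, fix a time $t$ at which $S_t$ cuts it. This prefix does not split the core. For $t=1$ that is clear, and for $t\ge2$ the cut would otherwise exceed $K$. Call the peak *left* if the core is outside $S_t$, and *right* if it is inside.

Fix $i$, and consider only peaks of class at most $i$. Define the *left load* of $e$ to be $2w_e$ if its inner peak is among them and is left. Otherwise let it be $w_e$ if its outer peak is among them and is left, and zero in all other cases. Define right loads in the same way.

We claim that the left loads sum to at most $B_i$. Among the left peaks under consideration, take one with the latest time $t$, and let it belong to $e^*$. If $t=1$, it is the only such peak. The claim then holds because no edge carries more than half the weight at either of its ends.

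Let $t\ge2$. Every left peak under consideration has an end in $S_t$, and the core is outside $S_t$. So some edge between that end and the core is cut. Hence each path contributes at least its left load to $\mu(S_t)$.

The path of $e^*$ contributes at least $K-B_i$ more. This is immediate from the weight of the chosen peak, unless that peak is outer and the load is $2w_{e^*}$. In that case one of the two edges nearest to the core is cut as well. Since $\mu(S_t)\le K$, the claim follows.

The same argument, with complements and the earliest time, bounds the sum of the right loads by $B_i$.

On the other hand, the two loads of $e$ add up to at least $w_e\,|e\cap\{1,\dots,i\}|$, and these numbers sum to $2B_i$. So equality holds everywhere. For $i=2m$, a path with peaks on different sides would have total load $3w_e>2w_e$. Thus both peaks of each path lie on the same side.

Color $e$ red if they are left. For every $i$, the red weights at the vertices $1,\dots,i$ then sum to $B_i$. The coloring is balanced. ∎

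**Theorem 7.** *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate LD-X-Star(4) within $2^{L^{1-\varepsilon}}$. The same holds for every family of query graphs in which a $k$-host, with its core and paths, can be constructed in time polynomial in $k$. In particular, it holds for complete binary trees.*

*Proof.* A 4-star with $k$ full arms is a $k$-host. So is a complete binary tree of suitable size $O(k)$, with all but the last four levels as its core.

Take the weights of Lemma 6 and an integer $M\ge1$. For the edges $e$ and vertices $v$ of the host, set

$$d_e=2^{1+M\mu(e)},\qquad f_e=d_e^{-2},\qquad n_v=\prod_{e\ni v}d_e.$$

Then $F(S)$ is the product of the $d_e$ over the edges cut by $S$.

Choose a polynomially bounded integer $p\ge4$, independent of $M$, such that $L\le Mp$ and the host has at most $p$ vertices and edges in total. If a balanced coloring exists, then $\mathrm{OPT}\le2^{MK+p}$. Otherwise $\mathrm{OPT}\ge2^{M(K+1)}$.

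For $M=p^{\lceil2/\varepsilon\rceil}$, the reduction is polynomial and

$$L^{1-\varepsilon}\le M^{1-\varepsilon}p\le M/p<M-p.$$

So an approximation within $2^{L^{1-\varepsilon}}$ distinguishes the two cases. ∎

These instances have $1\le\mathrm{OPT}\le2^{O(L)}$, so the factor $2^{\Theta(\log^{1-\delta}\mathrm{OPT})}$ of [1] is NP-hard on them too.

Their intermediate sizes are also those of an actual database. Give $v$ one attribute with $d_e$ values for each incident edge $e$, and let it contain all combinations of these values. Let the two value sets belonging to an edge share exactly one value, and join on equality.

## 5 Arms of Length at Most Three

The last reduction relies on arms with two peaks of unrelated heights. We show that an arm of at most three relations has essentially only one such height. The arms can then be processed in order of that height.

Throughout this section, $1/\varepsilon$ is a positive integer and $\eta=\varepsilon/(16n^2)$.

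### 5.1 Blocks and Their Scales

Fix the first relation $s_1\ne c$. An *option* for an arm consists of two things:

- an ordering of $c$ and the relations of the arm other than $s_1$, which determines the factors of these relations;
- a division of the relations on each side of $c$ into consecutive *blocks* of nondecreasing rank.

A *selection* chooses one option for each arm. Its plan consists of $s_1$, the left blocks in rank order, $c$, and the right blocks in rank order. Ties are broken consistently with the options. By (2), this is the cheapest plan that starts with $s_1$, respects the options and keeps every block contiguous.

For a block, put

$$g=\max(T,1/T),\qquad h=C/\min(1,T)\ge1.$$

The block *has scale* $x\ge1$ if $h/g\le x/\eta$ and $h\ge\eta x$. It is *high* if it does not have scale 1, that is, if

$$\max(1,T)<\eta C.\tag{5}$$

A single relation is never high. So an option has at most one high block.

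We next single out two blocks for each arm that has at least two relations and does not contain $s_1$. For an arm $c-u-v$, let $Z=\{u,v\}$. For an arm $c-u-v-w$, let the *spare* relation be $z=w$ if $n_wf_{vw}\ge1$, and $z=u$ otherwise. Let $Z$ consist of the other two relations. On a given side of $c$, call $z$

- *late* if its factor is at least 1 even when $v$ precedes it;
- *early* if its factor is less than 1 even when $v$ follows it;
- *tied* otherwise.

On the left, $z$ is never early. If it is late on the right, then it is late on the left.

The *canonical block* of a side is an ordering with least $C$ of the following relations, on that side:

- of $Z$, if there is no spare;
- of $Z$, with $z$ joined afterwards, if $z$ is late;
- of $Z$, with $z$ joined before, if $z$ is early;
- of the whole arm, if $z$ is tied.

For any block, put $p=1+C$ and $q=(1+C)/T$. Let $\mathrm{lo}=\min(p,q)\ge1$ and $\mathrm{hi}=\max(p,q)$.

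**Lemma 8.** *Let $A$ and $A'$ be the left and right canonical blocks of an arm, and let $x=\max(\mathrm{lo}(A),\mathrm{lo}(A'))$. Then both blocks satisfy $\mathrm{lo}\le x\le2\,\mathrm{hi}$.*

*Proof.* Consider only the arm and $c$. The block $A$ leads from $\emptyset$ to a set $Y$. The block $A'$ leads from a set $X'$ to a set $Y'$. Here $X'$ is $\{c\}$ or $\{c,z\}$, and $Y\subseteq Y'$.

Let $S\subseteq Y$. The set $S\cap X'$ has at most one element, so $F(S\cap X')\ge1$. By (1), $F(S\cup X')/F(X')\le F(S)$. Hence joining $Y\setminus X'$ to $X'$ in the order of $A$ gives a segment with $C\le C(A)$. At most $z$ is then missing from $Y'$. If it is, its factor is less than 1, and appending it at most doubles $C$. Thus $p(A')\le2p(A)$.

Now let $S$ be a set visited by $A'$, including $X'$. The set $S\cup Y$ either equals $Y'$ or lacks only $z$. In the second case $z$ is not late on the right. So $F(S\cup Y)\ge F(Y')$ in both cases, and (1) gives

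$$\frac{F(S\cap Y)}{F(Y)}\le\frac{F(S)}{F(Y')}.$$

The sets $S\cap Y$ include all nonempty prefixes of some ordering of $Y$. Summing over $S$ therefore gives $C(A)/T(A)\le q(A')$. The term $S=X'$ alone gives $1/T(A)\le q(A')$. Thus $q(A)\le2q(A')$.

Together, these bounds yield $\mathrm{lo}(A')\le2\,\mathrm{hi}(A)$ and $\mathrm{lo}(A)\le2\,\mathrm{hi}(A')$. ∎

We call $x$ the *scale of the arm*. An arm with one relation gets scale 1.

**Lemma 9.** *For some $s_1\ne c$, there is a selection of cost at most $(1+2\eta)^n\,\mathrm{OPT}$ in which every high block outside the arm of $s_1$ has the scale of its arm.*

*Proof.* Start with an optimal plan in which each relation other than $s_1$ and $c$ is a block. We merge blocks as in [7]. Suppose that $a,b$ are successive blocks of one arm on one side, with $\operatorname{rank}(a)>\operatorname{rank}(b)$. If a segment $d$ lies between them, then $\operatorname{rank}(d)\le\operatorname{rank}(a)$ or $\operatorname{rank}(d)>\operatorname{rank}(b)$. By (2), we can exchange $d$ with $a$ or with $b$ without raising the cost. No factor changes. Then we merge $a$ and $b$. Repeating this gives an optimal plan with an option for each arm.

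Consider a high block of two relations in this plan. By (5), its first factor exceeds $\max(1,T)$. By optimality, so does the first factor of the reversed block. Hence each of the two relations has a factor greater than 1 when it comes first, and less than 1 when it comes second. It follows that

(∗) the two relations are adjacent, and if they are $v$ and $w$, then $z=u$.

Now treat the arms that have a high block and do not contain $s_1$, one at a time. The steps below preserve the blocks and factors of all other arms.

We use the following fact. Suppose that a relation $y$ is moved, and that no prefix ending in another relation grows in size. Then the cost rises by at most the size of the new prefix ending in $y$. By (5), the prefix just before the high block and the prefix at its end each have size at most $\eta$ times the current cost.

*Step 1.* Suppose that the block omits a relation $y$ of the arm. By (∗), $y\ne v$.

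- If $y$ precedes the block and would have factor at least 1 immediately before it, move it there.
- If $y$ follows the block and would have factor less than 1 immediately after it, move it there.

In both cases add $y$ to the block. Since the factor of $y$ is nonincreasing in its position, the fact applies. The sizes at the two ends of the block do not grow.

If neither move is possible, then (∗) and the definition of $z$ show that $y=z$. Moreover, on the side of the block, either $z$ is early and precedes the block, or it is late and follows it.

*Step 2.* Suppose that the block now has three relations. If $z$ is late, move it to the end of the block and split it off. If $z$ is early, move it to the front and split it off. The fact applies again.

*Step 3.* The block now has the same relations, and the same preceding neighbors, as the canonical block of its side. Replace it by that block. This does not raise the cost. So Steps 1–3 multiply the cost by at most $1+2\eta$.

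*Step 4.* If $z$ is a separate block on the same side and the two ranks are out of order, merge the blocks as above. Let $T,p,q$ refer to the canonical block, let $p^*,q^*$ refer to the merged block, and let $\varphi$ be the factor of $z$.

- If $z$ is late, then $\varphi\ge1$, and the ranks force $T>1$. We get $p^*\ge p=\mathrm{hi}$ and $q^*=q/\varphi+1\le2q=2\,\mathrm{lo}$.
- If $z$ is early, then $\varphi<1$, and the ranks force $T<1$. We get $q^*\ge q=\mathrm{hi}$ and $p^*=1+\varphi p\le2p=2\,\mathrm{lo}$.

The arm has an option again. By Lemma 8, its final block of several relations satisfies $\mathrm{lo}\le2x$ and $\mathrm{hi}\ge x/2$. If this block is high, then $C>1$. Hence $h\ge\mathrm{hi}/2\ge x/4$ and $h/g\le\mathrm{lo}\le2x$, so the block has scale $x$. ∎

### 5.2 The Algorithm

We combine two standard techniques: rounding of ratios, as used for weighted completion times in [11], and trimming of a dynamic program [13]. Lemma 9 is what keeps the number of states small.

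**Theorem 10.** *LD-X-Star(3) can be approximated within $1+\varepsilon$ in time $(L/\varepsilon)^{O(\varepsilon^{-1}\log(n/\varepsilon))}$. For every fixed $0<\gamma\le1$, it can be approximated within $n^\gamma$ in time $L^{O(1/\gamma)}$.*

*Proof.* Let $\beta$ be $1+\varepsilon$ or an integer in $[2,n]$. We achieve ratio $\beta(1+\varepsilon)$ in time

$$(L/\varepsilon)^{O(\log(n/\varepsilon)/\log\beta)}.\tag{6}$$

The first claim follows with $\beta=1+\varepsilon$, after rescaling $\varepsilon$. The second follows with $\varepsilon=1$ and $\beta=\lfloor n^\gamma/2\rfloor$; instances of bounded $n$ are solved by enumeration.

Try every $s_1$ and every option for its arm. Give this arm the scale $h$ of its high block, or scale 1 if it has none. For the other arms, admit only the options allowed by Lemma 9.

*The objective.* Divide the blocks of a selection into four zones. Zones 1 and 2 contain the left blocks with $T<1$ and $T\ge1$, respectively. Zones 3 and 4 contain the corresponding right blocks. For zone $k$, let $G_k$ be the product of the $g$, and let $\Phi_k$ be the value $\Phi$ of the pairs $(g,h)$.

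The prefix between zones 1 and 2 has size $n_{s_1}/G_1$. The prefix between zones 3 and 4 has size $F(V)/G_4$. Reading each zone away from these two points, we find that the selection costs

$$\frac{n_{s_1}}{G_1}(\Phi_1+\Phi_2)+\frac{F(V)}{G_4}(G_3+\Phi_3+\Phi_4).\tag{7}$$

The term $G_3$ accounts for the prefix ending in $c$.

From now on, replace each $g$ by $\max(g,1+\eta)$. This raises each $G_k$ and $\Phi_k$ by a factor of at most $(1+\eta)^n$. Then round each $r=h/(g-1)$ up to a power of $\beta$, and evaluate $\Phi_k$ by the integral of Lemma 2. This raises $\Phi_k$ by a factor of at most $\beta$. The resulting value $\Psi$ of (7) lies between $(1+\eta)^{-n}$ and $\beta(1+\eta)^n$ times the cost.

With $\Gamma=2\beta/\eta^2$, a block of scale $x$ now satisfies

$$r\le\Gamma x,\qquad rg\ge\eta x.\tag{8}$$

*Signatures.* Process the arms by nonincreasing scale. In each round, extend all stored partial selections by all admitted options of the next arm.

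Let $x$ be the scale of this arm. For a partial selection and a zone, let $P$ be the function of Lemma 2. Say that a block *covers* the points $\rho$ with $r\le\rho\le\eta rg$. Define $\hat P(\rho)=P(\rho)-1$ if $\rho<\Gamma x$ and no block of the zone covers $\rho$. Otherwise put $\hat P(\rho)=0$.

The *signature* of the partial selection lists, for each zone,

$$G,\qquad U=\int_{\Gamma x}^\infty(P-1),\qquad \hat P,$$

with all nonzero values rounded down to powers of $1+\eta$. Store one partial selection per signature. After the last round, return a selection with least $\Psi$.

*Running time.* We count the constant pieces of $\hat P$. Every block chosen so far has scale 1 or a scale of at least $x$.

Consider the intervals $(0,\eta^2)$ and $(\Gamma,\eta^2x)$. By (8), a block whose $r$ lies in one of them covers the rest of that interval. Before the first such $r$, the function $P$ is constant and the covered points form an initial part. So $\hat P$ has at most three pieces on each of these intervals.

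The remainder of $(0,\Gamma x)$ lies in $[\eta^2,\Gamma]\cup[\eta^2x,\Gamma x]$. This set contains $O(\log(n/\varepsilon)/\log\beta)$ powers of $\beta$. Between consecutive powers, $\hat P$ has at most two pieces.

Every breakpoint is $\Gamma x$ or one of the $O(n)$ numbers $r$ and $\eta rg$ of the admitted blocks. Every rounded value has $(L/\varepsilon)^{O(1)}$ possibilities, and all numbers have $(L/\varepsilon)^{O(1)}$ bits. This proves (6).

*Error.* Fix options for the remaining arms, and let $Q$ be their function from Lemma 2 in some zone. It is nonincreasing, and by (8) it equals 1 from $\Gamma x$ on. The completed zone has

$$\Phi=\int_0^\infty(Q-1)+J,\qquad\text{where } J=\int_0^\infty(P-1)Q.$$

Take a block of the partial selection in this zone, and put $y=(P(r)-1)Q(r)$. The integrand of $J$ is at most $y$ on the points covered by the block, and at least $gy$ on $(0,r)$. So the covered points contribute at most $\eta rgy\le\eta J$. Summing over the blocks,

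$$(1-n\eta)J\le U+\int_0^\infty\hat PQ\le J.$$

Hence two partial selections with the same signature, completed in the same way, have values of $\Psi$ within a factor $(1+\eta)^2/(1-n\eta)$. There are at most $n$ rounds. Together with Lemma 9, the overall ratio is at most

$$\beta\,(1+2\eta)^n(1+\eta)^{4n}(1-n\eta)^{-n}\le\beta\exp(8n^2\eta)\le\beta(1+\varepsilon).\qquad∎$$

## 6 Star Queries

It remains to show that neither part of Theorem 4 holds for ordinary stars, unless P = NP. Let satellite $i$ have size $n_i$ and selectivity $f_i$, and put $\rho_i=n_if_i$. Once a nonempty left side is chosen, it is best to order it by size and to order the right side by $\rho_i$ [2, Lemma 8].

**Lemma 11.** *For $X\ge1$, there are at most $X^2$ sequences of integers greater than 1 with product at most $X$.*

*Proof.* For $X<2$ there is only the empty sequence. Otherwise, distinguishing the first entry $d$ and using induction gives at most $1+\sum_{d\ge2}(X/d)^2\le1+0.65X^2\le X^2$ sequences. ∎

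**Theorem 12.** *LD-X-Star(1) has an FPTAS.*

*Proof.* Let $\varepsilon\le1/2$, and try every satellite as $s_1$. Among the other left satellites, let $j$ have size one, and let the rest have sizes $m_1\ge\dots\ge m_k\ge2$. Put $G=m_1\cdots m_k$. Let $R$ be the product of the $\rho_i$ over these $j+k$ satellites, and let $b$ be the right side. The cost is

$$n_{s_1}\big(j+G\Lambda+n_cf_{s_1}R\,(1+C(b))\big),\qquad \Lambda=\sum_{i=0}^{k-1}\frac1{m_1\cdots m_i}.$$

Put $E=\lceil1/\varepsilon\rceil$ and cap every $m_i$ at $E$. The *head* is the shortest initial part of the capped sequence with product at least $E$, or the whole sequence if there is no such part. Its product is less than $E^2$, so by Lemma 11 there are at most $E^4$ heads.

A head of length $p$ determines the first $p$ terms of $\Lambda$. The other terms sum to at most $2/E$. So the head determines $\Lambda$ within a factor $1+2\varepsilon$. When a size is inserted, the new head depends only on that size and the old head.

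Assign the satellites to the two sides in order of nondecreasing $\rho_i$. Maintain $j$, the head, and the four numbers $G$, $R$, $T(b)$ and $1+C(b)$. After each step, keep one assignment for each combination of $j$, the head, and the four numbers rounded to powers of $1+\varepsilon/n$. There are polynomially many combinations in $L$ and $1/\varepsilon$.

The four numbers are updated by linear maps with nonnegative coefficients. By induction, some final assignment has the same $j$ and head as an optimal one, and its four numbers are larger by factors of at most $(1+\varepsilon/n)^n$. Its cost is at most $(1+2\varepsilon)\exp(2\varepsilon)\,\mathrm{OPT}$. ∎

**Theorem 13.** *LD-X-Star(1) can be solved exactly in time polynomial in $n$ and $N$, where $N$ bounds all sizes and all denominators of selectivities.*

*Proof.* Number the satellites in lexicographic order of $(\rho_i,n_i)$. Among the optimal plans $s_1\dots s_k\,c\dots$ with $k\ge1$, choose one with the least sum of numbers on the left. Order its right side by number. Plans with $k=1$ can be tried directly, so let $k\ge2$.

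Exchanging a left satellite $x$ with a right satellite $y$ multiplies some prefixes before $c$ by $n_y/n_x$. It multiplies the prefixes that contain $c$ but not $y$ by $\rho_y/\rho_x$, and it changes nothing else. Therefore

$$x\text{ left},\quad y\text{ right},\quad y<x\quad\Longrightarrow\quad n_y>n_x\ \text{ and }\ \rho_y<\rho_x.\tag{9}$$

Call satellite $i$ *light* if $\rho_i\le\sqrt{n_i}$, and *heavy* otherwise. A heavy satellite has $n_i>\rho_i>\sqrt2$.

Exchanging $s_k$ and $c$ does not lower the cost. So $1\le n_{s_k}\le n_c\prod_{i<k}f_{s_i}$, as in [2, Lemma 9]. A light satellite has $f_i\le n_i^{-1/2}$. Hence the sizes of the light satellites on the left have product at most $N^3$.

Suppose that there is a heavy satellite on the left, and let $x$ be the one with the highest number. Put $G=F(S_k)$. Deleting $x$ from a prefix divides its size by more than $\sqrt2$. So moving $x$ to the end of a prefix $S\ni c$ changes the cost by at most

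$$F(S)/\sqrt2-(1-1/\sqrt2)\,G.$$

By optimality, every prefix containing $c$ has size at least $G/4$.

Let $y_1<\dots<y_p$ be the heavy satellites on the right with numbers below $x$. If $p\ge1$, consider exchanging $x$ and $y_p$. The prefixes before $c$ grow by at most $nNG$ in total. By (9), $\rho_{y_p}/\rho_x\le1-N^{-3}$. So the prefix just before $y_p$ shrinks by at least

$$N^{-3}\,(G/4)\,\rho_{y_1}\cdots\rho_{y_{p-1}}.$$

Optimality gives $\rho_{y_1}\cdots\rho_{y_{p-1}}\le4nN^4$. As these satellites are heavy, $n_{y_1}\cdots n_{y_p}\le16n^2N^9$.

By (9), among satellites of equal size, those on the left have the lowest numbers. So the left side is determined by the following data:

- the number of its satellites of size one;
- the sizes of its other light satellites;
- the satellite $x$, if it exists, and the sizes of $y_1,\dots,y_p$.

By Lemma 11 there are polynomially many possibilities, and we evaluate them all. ∎

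## 7 Conclusion and Future Work

For left-deep plans with cross products under $C_{out}$, strong NP-completeness begins at arms of two relations. Inapproximability within $2^{L^{1-\varepsilon}}$ begins at arms of four. Unless P = NP, neither number can be lowered.

For arms of length two and three, we have excluded an FPTAS and given a quasi-polynomial scheme. Whether a polynomial-time approximation scheme exists remains open. Our results also do not settle the approximability of caterpillars, that is, chains with satellites attached, since these are not $k$-hosts for $k\ge3$.
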